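# Clustering with Many Outlier Budgets: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Friggstad, Khodamoradi, Rezapour and Salavatipour showed that, in minor-free and doubling metrics, $\epsilon k$ extra centres let local search respect one hard bound on the number of outliers while nearly minimizing the $k$-median or $k$-means cost. We determine how many hard constraints such extra centres can pay for.

We allow $t$ classes of points, each with its own number of outliers, and $t$ budgets on arbitrary nondecreasing functions of the connection distances. Here $t$ is part of the input. If $k$ centres can meet all of these constraints in a minor-free graph, we find in polynomial time $(1+\epsilon)k+O(\sqrt{kt}+t)$ centres that meet all of them *exactly*. The square root is necessary: for planar graphs and any fixed ratio $t/k\le 1$, the best factor on the number of centres achievable in polynomial time is $1+\Theta(\sqrt{t/k})$, unless P = NP. In doubling dimension $d$, with distances stretched by an arbitrarily small factor, $\sqrt{kt}$ is replaced by $k^{1-1/d}t^{1/d}$. This bound also holds in $\mathbb R^d$, where it is tight.

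As consequences we obtain bicriteria approximation schemes for colourful and socially fair $k$-median and $k$-means, and for colourful $k$-centre, with a number of classes linear in $k$. We also give a PTAS for covering with a separate outlier bound in each of arbitrarily many connected districts, provided each centre reaches a bounded number of them.

## 1 Introduction

Allowing a clustering to discard $z$ outliers protects it from noise, but it also lets the optimizer decide whom to abandon. A network covering 95% of a country may miss an entire province or an entire minority. One therefore often wants a separate outlier bound for each group, a separate bound on each group's cost, or several service standards at once.

For a single outlier bound, Friggstad, Khodamoradi, Rezapour and Salavatipour [FKRS18] proved that multiswap local search with $(1+\epsilon)k$ centres costs at most $(1+\epsilon)\,OPT$ in minor-free and doubling metrics. They combine test swaps into groups in which the outliers created and the outliers reclaimed cancel. With $t$ bounds the imbalance of a swap is a vector in $\mathbb R^t$, and cancellation may need more than $t$ swaps. This puts $t$ in the exponent of the running time.

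With many bounds, extra centres cannot be avoided. Even on a line it is NP-hard to decide whether $k$ centres can serve the required number of points of every class at distance zero [AAKZ20]. So the question is how many extra centres $t$ constraints cost.

We study this question in the following model. We are given points $X$, candidate centres $C$, distances $\delta(j,u)$ and an integer $k$. Each point $j$ has its own nondecreasing cost function $f_j\geq 0$. The points are partitioned into classes $X_1,\dots,X_t$, and class $g$ may have $z_g$ outliers. For $U\subseteq C$ let
$$\mathrm{cost}_g(U)=\text{the sum of the } |X_g|-z_g \text{ smallest values } f_j(\delta(j,U)),\quad j\in X_g .$$
There are $t$ budgets. Budget $i$ has opening costs $w_i:C\to\mathbb Q_{\ge0}$, coefficients $a_{ig}\ge 0$ and a bound $b_i$. A pair $(S,E)$ of *regular* and *extra* centres **meets the budgets** if
$$w_i(S)+\sum_g a_{ig}\,\mathrm{cost}_g(S\cup E)\le b_i\qquad (i=1,\dots,t).$$
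A set $O$ meets the budgets if $(O,\emptyset)$ does. Extra centres are exempt from opening costs. In all the named problems below there are no such costs $w_i$, so $S\cup E$ is an ordinary solution. Classes may be empty, and overlapping classes are modelled by duplicating points.

### 1.1 Related work

Clustering with outliers was introduced by Charikar et al. [CKMN01]. In general metrics, constant-factor approximations that violate neither $k$ nor $z$ were given by Chen [Che08] for $k$-median and by Krishnaswamy, Li and Sandeep [KLS18] for $k$-median and $k$-means.

For several classes in general metrics, a few extra centres buy a constant factor. Bandyapadhyay et al. [BIPV19] approximate colourful $k$-centre within 2 using $k+t-1$ centres. Gupta, Moseley and Zhou [GMZ21] obtain 6.387 for $k$-median with $t$ knapsack and coverage constraints, leaving $O(t)$ centres fractional. Ghadiri, Singh and Vempala [GSV22] obtain $(5+2\sqrt6)^q$ for socially fair clustering with costs $\delta^q$, using $k+t$ centres. Inamdar and Varadarajan [IV18] give an $O(\log t)$-approximation for facility location with $t$ classes of outliers; see also [DKR25].

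Local search is a PTAS for geometric hitting set [MR10], geometric maximum coverage [CDRS18], and clustering without outliers in minor-free [CKM16] and doubling metrics [FRS16]. For a single class of outliers, besides [FKRS18], there are faster bicriteria schemes in doubling and Euclidean metrics [CFS21, CKSS26]. We know of no earlier approximation scheme for these clustering problems that respects a number of hard constraints growing linearly with $k$.

### 1.2 Our results

All our algorithms are deterministic. In Theorems 1 and 2 the algorithm may instead report, correctly, that no set of at most $k$ centres meets the budgets.

**Theorem 1.** *Let $\delta$ be the shortest-path distance of an edge-weighted $K_h$-minor-free graph, directed or not, or the Euclidean distance in the plane. In time $|C|^{O(1/\epsilon^2)}$ times a polynomial in the input size, one can find a pair $(S,E)$ that meets all budgets, with*
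$$|S|\le k\qquad\text{and}\qquad |E|\le \epsilon k+O(\sqrt{kt}+t).$$
*The hidden constants depend only on $h$.*

Thus $\epsilon k$ extra centres pay for $\Omega(\epsilon^2k)$ constraints, with no loss in any of them.

**Theorem 2.** *Fix $d\ge2$ and $\sigma,\epsilon>0$. In metrics of doubling dimension $d$, and in $\mathbb R^d$, one can find in polynomial time a pair $(S,E)$ that meets all budgets for the distances $\delta/(1+\sigma)$, with $|S|\le k$ and $|E|\le\epsilon k+O_{d,\sigma}(k^{1-1/d}t^{1/d}+t)$.*

For the standard objectives these theorems give the following.

**Theorem 3.** *Fix $\epsilon>0$ and an integer $q\ge1$. Consider opening $k$ centres and discarding at most $z_g$ points of each of $t$ classes, so as to minimize one of:*

1. *the sum of $\delta^q$ over the served points (colourful $k$-median and $k$-means);*
2. *the largest weighted sum of $\delta^q$ over the served points of one class (socially fair clustering);*
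3. *the largest distance of a served point (colourful $k$-centre).*

*In minor-free graphs, a solution of value at most $OPT$ with $(1+\epsilon)k+O(t/\epsilon)$ centres can be found in polynomial time. In doubling metrics the same holds with value $(1+\epsilon)OPT$ and $(1+\epsilon)k+O_{\epsilon,d,q}(t)$ centres.*

The dependence on $t$ disappears when the classes are geographically separated.

**Theorem 4.** *Fix $h$ and $\Delta$. We are given an undirected edge-weighted $K_h$-minor-free graph, a radius $r$, and any number of vertex-disjoint connected subgraphs, called districts. Each district $D$ has its own points and outlier bound $z_D$. Suppose that the ball of radius $r$ around each candidate centre meets at most $\Delta$ districts. Then there is a PTAS for minimizing the number of centres so that, in every district $D$, at most $z_D$ points are farther than $r$ from all open centres.*

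Finally, the middle terms in Theorems 1 and 2 cannot be improved.

**Theorem 5.** *For every integer $d\ge2$ there is $c>0$ such that the following is NP-hard for every fixed $\zeta\in(0,1]$. Given an instance in $\mathbb R^d$ with $c\zeta k\le t\le\zeta k$ classes and a number $B$, distinguish between these cases.*

- *Some $k$ centres serve all but $z_g$ points of each class within distance $1$, at total cost $B$.*
- *Every solution that respects the outlier bounds and has at most $k+c\,k^{1-1/d}t^{1/d}$ centres serves some point at distance at least $2$, and costs more than $B$.*

*Here the cost is the sum of $\delta^q$, for any $q\ge 1$. For $d=2$ the same holds in planar graphs.*

Taking $\epsilon=\sqrt\zeta$ in Theorem 1 shows that the optimal factor for planar graphs with $t\le\zeta k$ is $1+\Theta(\sqrt\zeta)$.

**Outline of the paper:** Section 2 proves Theorem 1, and Section 3 derives Theorem 3. Theorems 2 and 4 are proved in Section 4, and Theorem 5 in Section 5.

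### 1.3 Preliminaries and Notation

We assume that $1\le k\le|C|$ and that $\epsilon\le1/2$ is rational. Distances may be infinite, and $\delta(j,\emptyset)=\infty$. Each $f_j$ is defined on $[0,\infty]$, takes finite rational values and can be evaluated in polynomial time. Inequalities between vectors are coordinatewise.

Fix $\alpha\in(0,1)$ and $\beta\ge1$. A graph is **$(\alpha,\beta)$-separable** if every subgraph with $n$ vertices has a set of at most $\beta n^\alpha$ vertices whose removal leaves components of at most $2n/3$ vertices. We also require these sets to be computable in polynomial time. Disjoint unions of separable graphs are separable, since at most one component needs to be cut. Every $K_h$-minor-free graph is $(1/2,h^{3/2})$-separable [AST90].

## 2 Many Budgets in Minor-Free Metrics

### 2.1 Notation and Supporting Results from Previous Work

Let $A^0,A^1\subseteq C$. We call the elements of the disjoint union $A^0\sqcup A^1$ *copies*, so a centre in both sets has two copies. Put $R_j=\max\{\delta(j,A^0),\delta(j,A^1)\}$.

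An **exchange graph** is a graph on the copies with the following property. For every point $j$ with $R_j<\infty$, some edge joins a copy from $A^0$ to a copy from $A^1$, both within distance $R_j$ of $j$.

A **support** for $U\subseteq C$ is a graph on $U$ in which $\{u\in U:\delta(j,u)\le r\}$ is connected or empty for every $j$ and every finite $r$.

A separable support for $A^0\cup A^1$ gives a separable exchange graph. Keep its edges between $A^0\setminus A^1$ and $A^1\setminus A^0$, and join the two copies of each common centre by an isolated edge. This works because a connected set meeting both $A^0$ and $A^1$ contains either a common centre or one of the kept edges.

The next lemma uses the Voronoi contraction of [CKM16] and the Delaunay graph, as in [MR10].

**Lemma 1.** *In the settings of Theorem 1, every $U\subseteq C$ has a $K_h$-minor-free (respectively, planar) support, computable in polynomial time.*

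**Proof.** In a graph, take a shortest-path forest directed towards the roots $U$. Contract each tree to its root and delete the vertices that cannot reach $U$. Suppose $\delta(j,u)\le r$, and let $v$ lie on a shortest path from $j$ to $u$. The root of $v$ is within $\delta(j,v)+\delta(v,u)\le r$ of $j$. So this path connects $u$ to the root of $j$ through centres within $r$ of $j$.

In the plane, join two centres if their Voronoi cells share an edge. If $u$ is not a nearest centre to $j$, then $j$ lies outside one of the half-planes that define the edges of $u$'s cell. So $u$ has a neighbour strictly closer to $j$. The nearest centres are connected to each other because their cells surround $j$. ∎

We also use Frederickson's divisions [Fre87]. Appendix A gives a proof for general $\alpha$.

**Lemma 2.** *There is $\gamma=\gamma(\alpha,\beta)\geq 1$ with the following property. Given an $(\alpha,\beta)$-separable graph with $n$ vertices and a real $\rho\ge1$, one can compute a vertex set $Z$ and at most $2n$ regions $V_a$ covering the vertices, such that:*

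- *each region has at most $\rho$ vertices;*
- *each vertex outside $Z$ lies in exactly one region, which also contains all its neighbours;*
- $\sum_a|V_a\cap Z|\le\gamma n\rho^{\alpha-1}$.

By Lemma 1, Theorem 1 is the case $\alpha=1/2$ of the following statement.

**Theorem 6.** *Suppose an $(\alpha,\beta)$-separable exchange graph can be computed in polynomial time for any two sets of centres. In time $|C|^{O(\epsilon^{-1/(1-\alpha)})}$ times a polynomial, one can either report that no $k$ centres meet the budgets, or find $(S,E)$ meeting them with $|S|\le k$ and $|E|\le\epsilon k+O(k^\alpha t^{1-\alpha}+t)$. The constants depend only on $\alpha$ and $\beta$.*

### 2.2 The Algorithm: An Outline

A **plan** is a triple $P=(S,E,y)$, where $S,E\subseteq C$ are disjoint and $y_j\in[0,1]$ is the extent to which point $j$ is served. The *status* of a centre is regular, extra or closed. The **load** $L(P)$ is the vector with the following $m=2t+2$ coordinates, and $\tau$ is the vector of their targets.

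| Coordinate of $L(P)$ | Target |
|---|---|
| $\lvert E\rvert$ (coordinate 0) | $\epsilon k$ |
| $\lvert S\rvert$ | $k$ |
| $\sum_{j\in X_g}(1-y_j)$, for each $g$ | $z_g$ |
| $w_i(S)+\sum_g a_{ig}\sum_{j\in X_g}y_jf_j(\delta(j,S\cup E))$, for each $i$ | $b_i$ |

Let $\mathbf e_0$ be the unit vector of coordinate 0. We can write
$$L(P)=\sum_{u\in S\cup E}\pi(u)+\sum_{j\in X}\chi_j\big(y_j,\delta(j,S\cup E)\big).$$
Here $\pi(u)\ge0$ depends only on $u$ and its status, and equals $\mathbf e_0$ if $u$ is extra. The vector $\chi_j(y,r)$ is affine in $y$ and nondecreasing in $r$.

Suppose $L(P)\le\tau$ outside coordinate 0. Then $|S|\le k$ and $(S,E)$ meets the budgets, because serving $|X_g|-z_g$ points fractionally costs at least as much as serving the cheapest ones. Conversely, a set $O$ of at most $k$ centres that meets the budgets gives a plan $P^*=(O,\emptyset,y^*)$ with $L(P^*)\le\tau$.

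The algorithm has three steps.

1. For any prices $\lambda\ge0$, local search finds a plan with $\lambda\cdot L(P)\le\lambda\cdot\tau$. Its swaps need no balancing, so their size is independent of $t$.
2. The ellipsoid method, used as in Carr and Vempala [CV02], turns this into a list of plans that meets the targets on average.
3. We repeatedly pair up the plans and merge each pair, preserving the average load at the price of some extra centres.

Merging pairs of solutions under several budgets appears in work on matchings [GRSZ14], and repeated halving comes from discrepancy theory [LSV86]. Merging each pair separately would cost about $\sqrt{kt}$ centres in every round. We instead impose the $m$ constraints on all pairs together. A round with $M$ plans then costs about $\sqrt{kt/M}$ centres per plan, and these costs sum geometrically.

Steps 1 and 3 rest on the same lemma. It says that mixing two plans changes the load at most *linearly*, apart from a charge for the seam.

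### 2.3 Splicing Two Plans

A **labelling** of a graph $H$ is a pair $(x,Z)$ with $x\in[0,1]^{V(H)}$ and $Z\subseteq V(H)$, such that $x$ is identically 0 or identically 1 on each component of $H-Z$.

The parameter $\kappa$ below equals 1 here. We carry it through the proofs because Section 4.2 needs a larger constant.

**Lemma 3.** *Let $P^0,P^1$ be plans with $N$ open centres in total. One can compute an $(\alpha,\beta)$-separable graph $H$ with at most $\kappa(N+1)$ vertices, and vectors $\phi_v$ with $\sum_{v\in V(H)}\phi_v=L(P^1)-L(P^0)$, such that the following holds. From any labelling $(x,Z)$ one can compute a plan $P$ with*
$$L(P)\le L(P^0)+\sum_v x_v\phi_v+\kappa|Z|\,\mathbf e_0 .\tag{1}$$
*At most $\kappa\,|Z\cup\{v:x_v\ne0\}|$ centres have a different status in $P$ than in $P^0$.*

**Proof.** For $s\in\{0,1\}$, let $A^s$ be the set of open centres of $P^s$, and put $\chi_j^s=\chi_j(y_j^s,\delta(j,A^s))$. Let $H$ be an exchange graph for $A^0,A^1$, together with an isolated vertex $\bot$. The *owner* of a point $j$ is a fixed copy nearest to $j$, or $\bot$ if no copy is at finite distance. Define
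$$\phi_v=\pm\pi(v)+\sum_{j\text{ owned by }v}(\chi_j^1-\chi_j^0).$$
The sign is $+$ for copies from $A^1$ and $-$ for copies from $A^0$. The vector $\pi(v)$ refers to the status of $v$ in its own plan, and $\pi(\bot)=0$. These vectors sum to $L(P^1)-L(P^0)$.

Given a labelling, build $P$ as follows.

- Keep every copy in $Z$, as an extra centre.
- Keep a copy $v\notin Z$ from $A^s$, with its status in $P^s$, exactly when $x_v=s$.
- If $v$ owns $j$, set $y_j=(1-x_v)y_j^0+x_vy_j^1$.

If both copies of a centre are kept, open it once with either status. Let $U$ be the set of open centres. The claim about statuses is immediate. The centres contribute at most
$$\sum_{v\in A^0}(1-x_v)\pi(v)+\sum_{v\in A^1}x_v\pi(v)+|Z|\,\mathbf e_0\tag{2}$$
to the load.

Now fix a point $j$ with owner $v$. Every edge between $A^0$ and $A^1$ has a kept end: either an end is in $Z$, or both ends have the same label $s$ and the end from $A^s$ is kept. Hence
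$$\delta(j,U)\le R_j.\tag{3}$$

We claim that $\delta(j,U)\le\delta(j,A^s)$ whenever $y_j^s$ has a positive coefficient in $y_j$. If $v$ is kept or $v=\bot$, this holds for both values of $s$. Otherwise $x_v=s$ for some $s\in\{0,1\}$, and $v$ is from $A^{1-s}$. Then only $y_j^s$ has a positive coefficient. Since $v$ is a nearest copy, $\delta(j,A^s)=R_j$, and (3) proves the claim.

As $\chi_j$ is affine in $y$ and monotone in the distance,
$$\chi_j(y_j,\delta(j,U))\le(1-x_v)\chi_j^0+x_v\chi_j^1 .$$
Summing over $j$ and adding (2) gives (1). ∎

### 2.4 Analyzing the Local Search

Let $\eta=\epsilon/4$ and $\rho=(2\kappa^2\gamma/\eta)^{1/(1-\alpha)}$. For prices $\lambda\in\mathbb Q^m_{\ge0}$ with $\lambda_0=1$, define the potential
$$\Phi(P)=\lambda\cdot L(P)+|E|+\eta|S| .$$
For fixed $S$ and $E$, a vector $y$ minimizing $\lambda\cdot L$, and hence $\Phi$, is found point by point and can be taken in $\{0,1\}^X$. The algorithm always uses such a $y$.

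> **Algorithm 1: Local search at prices $\lambda$**
>
> 1. Let $P$ be the plan with $S=\emptyset$ and $E=C$.
> 2. If $\lambda_0=0$, return $P$. Otherwise scale $\lambda$ so that $\lambda_0=1$.
> 3. While $\lambda\cdot L(P)>\lambda\cdot\tau$, replace $P$ by a plan of least potential among those that differ from $P$ in the status of at most $\kappa\rho$ centres.
> 4. Return $P$.

**Lemma 4.** *If some $k$ centres meet the budgets, Algorithm 1 returns a plan with $\lambda\cdot L(P)\le\lambda\cdot\tau$. The number of iterations is polynomial in $1/\epsilon$ and the encoding lengths of the input and of $\lambda$.*

**Proof.** If $\lambda_0=0$, the claim holds because $L(\emptyset,C,y^*)\le L(P^*)\le\tau$ outside coordinate 0.

Otherwise put $\psi(P)=\lambda\cdot L(P)-|E|$ and $\psi^*=\lambda\cdot\tau-\epsilon k$. Then
$$\Phi(P)=\psi(P)+2|E|+\eta|S|\qquad\text{and}\qquad\Phi(P^*)\le\psi^*+\eta k .$$
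The loop condition says that
$$G:=\psi(P)+|E|-\psi^*-3\eta k>\eta k .$$

Apply Lemma 3 with $P^0=P$ and $P^1=P^*$. The graph $H$ has $n\le\kappa(|S|+|E|+2k)\le3\kappa|C|$ vertices. Divide it by Lemma 2, and assign each vertex to one region containing it. Let $x^a$ be the indicator vector of the vertices assigned to $V_a$, and let $Z_a=V_a\cap Z$.

The pair $(x^a,Z_a)$ is a labelling. Indeed, the vertices outside $Z_a$ with label 1 are exactly those of $V_a\setminus Z$, and all their neighbours lie in $V_a$. The resulting plan $P_a$ changes at most $\kappa\rho$ statuses, so the algorithm considers a plan at least as good.

The potential is a nonnegative linear function of the load, with coefficient 2 on coordinate 0. The vectors $x^a$ sum to the all-ones vector. So (1) and the choice of $\rho$ give
$$
\begin{aligned}
\sum_a\big(\Phi(P_a)-\Phi(P)\big)&\le\Phi(P^*)-\Phi(P)+2\kappa\sum_a|Z_a|\\
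&\le\psi^*+\eta k-\Phi(P)+\eta(|S|+|E|+2k)\\
&\le-G .
\end{aligned}
$$
There are at most $6\kappa|C|$ regions, so the iteration lowers $\Phi$ by at least $G/(6\kappa|C|)$. On the other hand,
$$\Phi(P)-\psi^*=G+3\eta k+|E|+\eta|S|\le(4+|C|/\eta)\,G .$$
Each iteration therefore shrinks $\Phi-\psi^*$ by a factor $1-\Omega(\eta/(\kappa|C|^2))$. This quantity starts at most exponential in the encoding length, and exceeds $\epsilon k$ while the loop runs. ∎

If a run ever contradicts the conclusion of Lemma 4, we report that no $k$ centres meet the budgets. From now on assume this does not happen.

Call a list of plans **feasible** if its average load is at most $\tau$ outside coordinate 0. Its **excess** is the average of $|E|$.

**Lemma 5.** *With polynomially many calls to Algorithm 1, one can find a feasible list of excess at most $\epsilon k+1$ whose length is a polynomially bounded power of two.*

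**Proof.** Consider the system
$$\lambda\ge0,\qquad\lambda\cdot(L(P)-\tau)\ge1\quad\text{for all plans }P\text{ with integral }y .$$
Its inequalities have polynomial encoding length, and Algorithm 1 finds a violated one for every $\lambda\ge0$. The ellipsoid method with this separation oracle [GLS88, Chapter 6] therefore produces polynomially many plans $P_1,\dots,P_p$ whose inequalities are already inconsistent with $\lambda\ge0$. By Farkas' lemma, some probability vector $\mu$ satisfies $\sum_a\mu_aL(P_a)\le\tau$. We compute one by linear programming.

Let $M$ be the least power of two with $M\ge p|C|$. Take $\lfloor M\mu_a\rfloor$ copies of $P_a$, and let $r_a$ be the fractional part of $M\mu_a$. This leaves $r=\sum_ar_a<p$ places in a list of length $M$. If $r>0$, fill them with the plan $(\emptyset,C,\bar y)$, where $\bar y=\sum_ar_ay^a/r$. Their total load is
$$\sum_ar_aL(\emptyset,C,y^a)\le\sum_ar_aL(P_a)+p|C|\,\mathbf e_0 .$$
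So the average load of the list is at most $\tau+\mathbf e_0$. ∎

### 2.5 Halving the List

The next lemma combines separators with the basic-solution argument of Beck and Fiala [BF81].

**Lemma 6.** *There is $\gamma'=\gamma'(\alpha,\beta)$ with the following property. Given an $(\alpha,\beta)$-separable graph $H$ with $n$ vertices and vectors $\phi_v\in\mathbb Q^m$, one can compute in polynomial time a labelling with*
$$\sum_vx_v\phi_v=\tfrac12\sum_v\phi_v\qquad\text{and}\qquad|Z|\le\gamma'n^\alpha m^{1-\alpha}.$$

**Proof.** Start with $x\equiv1/2$ and $Z=\emptyset$. We maintain the displayed equation, and keep $x$ constant on each component of $H-Z$. Let $W$ be the union of the components on which $x$ is fractional.

While $|W|>2m$, apply Lemma 2 to $H[W]$ with region size $|W|/(2m)$, and add the set it returns to $Z$. This adds at most $\gamma|W|^\alpha(2m)^{1-\alpha}$ vertices. It splits the rest of $W$ into components of at most $|W|/(2m)$ vertices.

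Treat the values on these components as variables in $[0,1]$, and freeze all other values. The equation imposes $m$ linear constraints, and the current values satisfy them. Move to a basic feasible solution. It has at most $m$ fractional variables, so $|W|$ at least halves.

When the loop ends, add $W$ to $Z$. At that point $|W|\le\min\{n,2m\}\le n^\alpha(2m)^{1-\alpha}$. The earlier additions are bounded by a geometric series, which gives the bound on $|Z|$.

Finally we check the size of the numbers. Scale the $\phi_v$ to be integral. Each iteration multiplies a common denominator of $x$ by one subdeterminant of a matrix whose columns are sums of the $\phi_v$. So all numbers keep polynomial length. ∎

**Proof of Theorem 6.** Start with the list from Lemma 5. Suppose the current list is feasible and has $2^\ell\ge2$ plans and excess $e_\ell$. Pair the plans arbitrarily and apply Lemma 3 to each pair. The disjoint union of the resulting graphs is separable and has $n\le2\kappa\,2^\ell(k+e_\ell)$ vertices.

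Apply Lemma 6 *once, to this union*. Replace each pair by the plan given by its part of the labelling. By (1), the total load of the new list is at most half the old total, plus $\kappa|Z|\,\mathbf e_0$. So the new list is feasible, and
$$e_{\ell-1}\le e_\ell+\frac{\kappa|Z|}{2^{\ell-1}}\le e_\ell+4\kappa^2\gamma'\,(k+e_\ell)^\alpha\,m^{1-\alpha}\,2^{-\ell(1-\alpha)}.\tag{4}$$

To stop the numbers from growing over the rounds, we then recompute all the vectors $y$. With the centres fixed, feasibility of the list is a linear system in these vectors, and its coefficients come from the input. A basic solution has encoding length bounded by a fixed polynomial in the input size.

We repeat until one plan $(S,E,y)$ remains. It has $|S|\le k$ and meets the budgets. Let $e=\max_\ell e_\ell$, so that $|E|\le e$. Summing (4) gives
$$e\le\epsilon k+1+K(k+e)^\alpha m^{1-\alpha}$$
for a constant $K=K(\alpha,\beta,\kappa)$.

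If $e\le k$, then $e\le\epsilon k+1+2Kk^\alpha m^{1-\alpha}$. If $e>k$, then $\epsilon k\le e/2$, so $e/2\le(1+2K)e^\alpha m^{1-\alpha}$ and $e=O(m)$. As $m=2t+2$, the theorem follows. ∎

## 3 $k$-Median, $k$-Means and $k$-Centre with Many Classes

**Proof of Theorem 3.** Consider minor-free graphs first, and set all opening costs to zero.

For objectives 1 and 2 take $f_j(r)=r^q$, capped at a value so large that serving an unreachable point exceeds every finite objective value. Objective 1 is the single budget $\sum_g\mathrm{cost}_g\le b$. Objective 2, with class weights $a_g$, consists of the $t$ budgets $a_g\,\mathrm{cost}_g\le b$. For objective 3, let $f_j(r)$ be 0 if $r\le b$ and 1 otherwise, and require $\sum_g\mathrm{cost}_g\le0$.

Scale the data to integers. The algorithm of Theorem 1 returns a solution for every $b\ge OPT$. Binary search finds an integer $b\geq 0$ at which it succeeds, such that either $b=0$ or it fails at $b-1$. Hence $b\le OPT$. The bound on the number of centres follows from $\sqrt{kt}\le\epsilon k+t/\epsilon$ after rescaling $\epsilon$.

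In doubling metrics use Theorem 2, with $(1+\sigma)^q\le1+\epsilon$. Then apply $k^{1-1/d}t^{1/d}\le\theta k+\theta^{1-d}t$ for a small constant $\theta$. ∎

When $t$ is constant, instances with bounded $k$ can be solved by enumeration, so the additive term disappears. The case $t=1$ recovers the guarantee of Theorem 2 of [FKRS18].

For facility location with unit opening costs and $t$ classes of outliers, trying every $k$ gives cost $(1+\epsilon)OPT+O(t/\epsilon)$ in minor-free graphs.

Constraints can also be mixed. A requirement that a given number of points lie within a given distance uses one class and one budget. So does an entire family of individual requirements $\delta(j,S\cup E)\le r_j$, since the $f_j$ may differ from point to point.

## 4 Extensions

### 4.1 Doubling Metrics

Stretching distances in every merge would accumulate error over the rounds. Instead we round the distances once, so that they have exact supports. The construction uses a standard net-tree. The separator argument is of the kind used for spanners by Abam and Har-Peled [AH10].

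We need only the following packing property, which holds both in doubling dimension $d$ and in $\mathbb R^d$. For $r\le R$, a ball of radius $R$ contains at most $(4R/r)^d$ points that are pairwise more than $r$ apart.

**Lemma 7.** *For $0<\sigma\le1$ one can compute distances $\delta'$ with $\delta/(1+\sigma)\le\delta'\le\delta$, such that every $U\subseteq C$ has a $(1-1/d,\,O_d(1/\sigma))$-separable support for $\delta'$, computable in polynomial time.*

**Proof.** *Cells.* Let $N_\ell=C$ for all sufficiently small integers $\ell$. Let $N_{\ell+1}$ be a maximal subset of $N_\ell$ with pairwise distances above $2^{\ell+1}$. The parent of a point of $N_\ell$ is a nearest point of $N_{\ell+1}$.

A *cell* of level $\ell$ is the set of descendants of a point of $N_\ell$. It lies within $2^{\ell+1}$ of that point, so its diameter is at most $2^{\ell+2}$. By the packing property, a ball of radius $R\ge2^\ell$ meets at most $(12R/2^\ell)^d$ cells of level $\ell$.

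*Rounded distances.* For $r>0$, let $B'(j,r)$ be the union of the cells of level $\lfloor\log_2(\sigma r/4)\rfloor$ that contain a centre within $r$ of $j$. Let $B'(j,0)$ contain only the centre located at $j$, if there is one. These sets grow with $r$. They contain all centres within $r$ of $j$, and only centres within $(1+\sigma)r$. Define $\delta'(j,u)$ as the least $r$ with $u\in B'(j,r)$.

*The support.* Order $U$ arbitrarily. The *leader* of a cell is the first member of $U$ in it. Let $r_u=2^\ell$, where $\ell$ is the highest level at which $u$ is a leader. For the first member of $U$ let $r_u=\infty$. Join $u$ and $v$ if
$$\delta(u,v)\le\Lambda\min\{r_u,r_v\},\qquad\text{where }\Lambda=32/\sigma .$$

A vertex $u$ with $r_u=2^\ell$ is within $8r_u$ of the leader of its cell of level $\ell+1$, and so is adjacent to it. Hence the members of $U$ in any cell are connected. The leaders of two cells forming $B'(j,r)$ are at most $4r$ apart, and both have $r_u>\sigma r/8$, so they are adjacent. Thus the graph is a support for $\delta'$.

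Vertices with $r_u\ge r$ lead distinct cells of level $\lfloor\log_2r\rfloor$. Therefore, for $r\le R$,
$$\text{a ball of radius }R\text{ contains at most }(24R/r)^d\text{ vertices with }r_u\ge r.\tag{5}$$

*Separators.* Consider a subgraph with $n$ vertices, and put $K=2\cdot16^d$. If $n\le K$, remove all vertices. Otherwise let $B(o,R)$ be a smallest ball that is centred at a vertex and contains at least $n/K$ vertices. Then $R>0$. The vertices in $B(o,2R)$ are covered by at most $16^d$ balls of radius $R/2$ centred at vertices, so there are at most $n/2$ of them.

For $s\in[R,2R]$, remove
$$Y_s=\{u:\delta(o,u)\le s<\delta(o,u)+\Lambda r_u\}.$$
No remaining edge leaves $B(o,s)$, so every component has at most $(1-1/K)n$ vertices.

By (5), the $i$-th largest value of $\min\{r_u,2R\}$ in $B(o,2R)$ is at most $48R\,i^{-1/d}$. For uniformly random $s$ this gives
$$\mathbb E|Y_s|\le\sum_{i\le n}48\Lambda\,i^{-1/d}\le96\Lambda\,n^{1-1/d}.$$
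We take the best of the $O(n)$ distinct sets $Y_s$. Repeating this $O_d(1)$ times on the largest component leaves components of at most $2n/3$ vertices. ∎

**Proof of Theorem 2.** Apply Theorem 6 to $\delta'$. By monotonicity, a set that meets the budgets for $\delta$ meets them for $\delta'$. Likewise, a pair that meets them for $\delta'$ meets them for $\delta/(1+\sigma)$. ∎

### 4.2 Arbitrarily Many Districts

Few districts need many centres, so those districts can be treated as classes. A district that needs few centres can be repaired cheaply whenever a separator passes through it.

We use two known results.

- An intersection graph of connected subgraphs of a $K_h$-minor-free graph has a $2/3$-balanced vertex separator of size $O_h(\sqrt{m'})$, where $m'$ is its number of edges [Lee17].
- If an $n$-vertex graph has a $2/3$-balanced vertex separator of size $s$, then a $3/4$-balanced one of size $O(s\log n)$ can be found in polynomial time [LR99].

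**Proof of Theorem 4.** Guess the optimum $k$, and treat distances above $r$ as infinite. Let $\kappa(D)$ be the least number of centres that satisfy district $D$ on its own. Each centre reaches at most $\Delta$ districts, so $\sum_D\kappa(D)\le\Delta k$.

Let $J=\lceil\Delta/\epsilon\rceil$, and let $\Delta+1=\kappa_0<\kappa_1<\dots<\kappa_J$ be constants chosen below. If $k<\kappa_J$, solve the problem by enumeration. Enumeration also finds $\kappa(D)$, and a set attaining it, whenever $\kappa(D)\le\kappa_J$.

For some $i<J$, the districts with $\kappa_i<\kappa(D)\le\kappa_{i+1}$ have $\sum\kappa(D)\le\epsilon k$. Open these centres and set those districts aside. Put $\kappa=\kappa_i$. Call $D$ *small* if $\kappa(D)\le\kappa$, and *large* if $\kappa(D)>\kappa_{i+1}$.

Make each large district a class, with the threshold costs and zero budget of Section 3. This gives $t\le1+\Delta k/\kappa_{i+1}$. Admit only those plans whose open centres satisfy all small districts. The plans $P^*$ and $(\emptyset,C,y)$ are admitted. Admission is easy to test and does not depend on $y$. So Sections 2.4 and 2.5 apply unchanged to admitted plans, once Lemma 3 is proved for them. We prove it with this $\kappa$, with $\alpha=2/3$ and with $\beta=\beta(h,\Delta)$.

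*The graph.* Take the shortest-path trees of $A^0\cup A^1$ from Lemma 1, and trim each to the vertices within $r$ of its root. Join two copies if their trees coincide or are joined by an edge. By the argument of Lemma 1, this is an exchange graph for all points, including those of small districts.

Add $\bot$. For each small district $D$ that meets some tree, add a vertex with $\phi_D=0$, adjacent to the copies whose trees it meets. The resulting graph $H$ has at most $(\Delta+1)N+1\le\kappa(N+1)$ vertices.

To see that $H$ is separable, subdivide every edge of the input graph. This keeps it $K_h$-minor-free, as we may assume $h\geq 4$. Extend each tree by the midpoints of all incident edges, and each district by the midpoints of its own edges. Then $H-\bot$ is the intersection graph of these connected sets.

Any $n$ vertices of $H$ span $O_{h,\Delta}(n)$ edges, because minor-free graphs are sparse and each tree meets at most $\Delta$ districts. The two cited results, applied twice, give $2/3$-balanced separators of size $O(\sqrt n\log n)=O(n^{2/3})$.

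*The splice.* Given a labelling, build $P$ as in Lemma 3. Then, for each district in $Z$, open at most $\kappa$ further extra centres that satisfy it. Inequality (1) and the bound on status changes still hold.

It remains to check that every other small district $D$ is satisfied. If $D$ is not a vertex of $H$, then $A^0$ satisfies it while covering none of its points, so every set satisfies it. Otherwise $D$ has a label $s\in\{0,1\}$. Let $j$ be a point of $D$ covered by $A^s$.

- If $A^{1-s}$ also covers $j$, then $j$ stays covered by (3).
- If not, the root of $j$'s tree belongs to $A^s$. Its copy is adjacent to $D$, so it lies in $Z$ or has label $s$. In both cases it is kept, and $j$ stays covered.

Hence $D$ is satisfied, and $P$ is admitted.

The proof of Theorem 6 now gives at most $(1+\epsilon)k+K'(k^{2/3}t^{1/3}+t)$ centres that satisfy all small and large districts. Here $K'$ depends only on $h$, $\Delta$ and $\kappa_i$. Since $k\ge\kappa_{i+1}$, we have $t\le(\Delta+1)k/\kappa_{i+1}$. Choosing each $\kappa_{i+1}$ large enough in terms of $\kappa_i,h,\Delta,\epsilon$ makes the last term at most $\epsilon k$. In total we open at most $(1+3\epsilon)k$ centres. ∎

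Both assumptions on the districts are needed. Given a set cover instance, take a grid with a column for each set and a row for each element. Column edges have length zero and row edges are long. Put a candidate centre in each column and a point wherever an element belongs to a set, and require one covered point in each row.

With the rows as districts, this is set cover with connected districts and unbounded $\Delta$. If each district consists only of its points, the same construction encodes vertex cover in cubic graphs, which is APX-hard, with $\Delta=3$.

## 5 The Lower Bound

A grid has two minimum vertex covers, and a cover that uses a substantial part of both must pay for a seam between them. We use one grid for each variable of a formula.

Fix an integer $s\ge1$. Consider the grid graph on $\{1,\dots,2s\}^d$, with its $V=(2s)^d$ vertices properly coloured black and white.

**Lemma 8.** *Every vertex cover $U$ of the grid has at least $V/2$ vertices. If $U$ contains at least $V/6$ vertices of each colour, then $|U|\ge V/2+s^{d-1}/(36d)$.*

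**Proof.** Partition the grid into $s^d$ blocks, each a $d$-dimensional cube graph. A cube is connected, regular and bipartite. So $U$ contains at least half of every block, and exactly half only if it contains precisely one colour class of the block. Call the block *black* or *white* in that case, and *mixed* otherwise. If there are $x$ mixed blocks, then $|U|\ge V/2+x$.

For the second claim we may assume $x<s^d/6$. At least $s^d/3$ blocks contain a black vertex of $U$, so at least $s^d/6$ blocks are black. Similarly, at least $s^d/6$ blocks are white.

A black block and a white block cannot share a face. Since $d\ge2$, some edge would join a white vertex of the first to a black vertex of the second, and it would be uncovered.

Join each black block to each white block by the path of blocks that corrects the coordinates one at a time, in order. Every such path contains a mixed block. A path whose $i$-th leg passes through a given block has $d-1$ of its $2d$ endpoint coordinates determined. So each block lies on at most $ds^{d+1}$ paths, and
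$$x\ge\frac{(s^d/6)^2}{ds^{d+1}}=\frac{s^{d-1}}{36d}.\qquad∎$$

**Proof of Theorem 5.** Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\xi\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\xi$-fraction of the clauses [Fei98].

Let the formula have $\nu\ge3$ variables, and let $s$ be the least positive integer with $V\ge4/\zeta$. For each variable, place a copy of the grid in $\mathbb R^d$ with edge length 2, far from the other copies. The grid vertices are the candidate centres. The two colours stand for the two literals of the variable. There are two kinds of classes.

- One class consists of the midpoints of all grid edges, and has no outliers. Let $B$ be its size.
- Each clause has a class with one point at every vertex of each of its three literals. It has $3V/2$ points and may have $V$ outliers.

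Set $k=\nu V/2$. Then $t=5\nu/3+1\le2\nu$, and the choice of $s$ gives $2^{-d-1}\zeta k\le t\le\zeta k$.

If the formula is satisfiable, open the vertices of the true literals. Every midpoint is served at distance 1, and every clause class has at least $V/2$ points at distance 0. The cost is $B$.

Now suppose every assignment violates a $\xi$-fraction of the clauses. Every midpoint pays at least 1, so a solution that serves any point at distance at least 2 costs more than $B$. It remains to bound the size of a set $U$ that serves all required points at distance less than 2.

Such a set is a vertex cover of every grid. Call a literal *heavy* if $U$ contains at least $V/6$ of its vertices. Every clause class has $V/2$ points on open centres, so every clause has a heavy literal.

Call a variable *ambiguous* if both its literals are heavy. Choose an assignment that makes every heavy literal of an unambiguous variable true. Every violated clause contains an ambiguous variable. As each variable occurs in five clauses, there are at least $\xi\nu/3$ ambiguous variables. By Lemma 8,
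$$|U|\ge k+\frac{\xi\,\nu\,s^{d-1}}{108d}.$$
Since $k^{1-1/d}t^{1/d}\le2^d\nu s^{d-1}$, the theorem holds with $c=\xi/(109\,d\,2^d)$.

For $d=2$, the subdivided grids, linked in a row by long edges, form a planar graph to which the same argument applies. ∎

## A Proof of Lemma 2

Put $\theta=(1/3)^\alpha+(2/3)^\alpha-1\in(0,1)$, $c=2\beta/\theta$ and $\gamma=6c$. If $\gamma\rho^{\alpha-1}\ge1$, use singleton regions and put every vertex in $Z$. If $n\le\rho$, use one region and $Z=\emptyset$. Otherwise put $\omega=c(\rho/3)^{\alpha-1}$. Then $\omega\le\gamma\rho^{\alpha-1}/2\le1$ and $\beta\rho^{\alpha-1}\le1/12$.

Start with one region containing all vertices. While a region has $n'>\rho$ vertices, find a separator $Y$ of it. Group the remaining components into two sets $W_1,W_2$ of at most $2n'/3$ vertices each, and replace the region by $W_1\cup Y$ and $W_2\cup Y$. Their sizes $n_1,n_2$ lie in $[n'/3,\,3n'/4]$, and $n'\le n_1+n_2\le n'+\beta n'^\alpha$. By concavity, $n_1^\alpha+n_2^\alpha\ge(1+\theta)n'^\alpha$.

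We show by induction that a region of size $n'\ge\rho/3$ yields final regions of total size at most $(1+\omega)n'-cn'^\alpha$. For a final region this holds because $\omega n'\ge cn'^\alpha$. For a region that is split, the total is at most
$$(1+\omega)(n'+\beta n'^\alpha)-c(1+\theta)n'^\alpha\le(1+\omega)n'-cn'^\alpha .$$
So the final regions have total size at most $(1+\omega)n\le2n$, which also bounds their number.

Let $Z$ consist of the vertices that lie in at least two final regions. Every edge lies inside some region, which gives the second property. A vertex in $i\ge2$ regions contributes $i\le2(i-1)$ to $\sum_a|V_a\cap Z|$. Hence this sum is at most $2\omega n\le\gamma n\rho^{\alpha-1}$. ∎
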